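# Four stored vectors suffice for polynomial gradient complexity in smooth strongly convex optimization with exact arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A three-term conjugate gradient method keeps four vectors and uses only linear combinations, inner products and gradients. We show that, in exact arithmetic, the same vector storage permits polylogarithmic dependence on the condition number for nonquadratic problems. Let $f$ be strongly convex with Lipschitz gradient and Hessian, and suppose that it is the sum of a quadratic with condition number at most $\chi$ and a function of $r$ linear forms. Such a decomposition always exists with $r=n$, and it need not be known. Given $r$, $\chi$ and a bound $K$ on the problem constants, a deterministic algorithm reduces the gradient norm to $\varepsilon$ with $O(r^4\chi^2\log^{10}K+r\sqrt\chi\log K\log(1/\varepsilon))$ gradient evaluations. It stores four vectors and $O(r^2\chi\log^4K)$ scalars. The algorithm takes only steps that can be undone, and recovers its history from the current iterate. We also prove that exact arithmetic alone does not explain this: for another oracle, restricting the number of vectors has an exponential cost.

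**Keywords:** unconstrained optimization; conjugate gradient method; limited memory; proximal point method; oracle complexity

**AMS Subject Classifications:** 90C25; 90C60; 65K05

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

when $f$ is accessed through its gradient $g$. For iterates $x_k$, put $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Three-term conjugate gradient methods search along

$$d_{k+1}=-g_{k+1}-\delta_ks_k+\eta_ky_k. \tag{2}$$

Deng and Wan [1] reversed the sign of the last term in a direction of Andrei [2] in order to satisfy a secant equation, as the memoryless BFGS direction [3] does. Their aim was to obtain the benefit of a quasi-Newton method with the storage of a conjugate gradient method. This raises a question that does not depend on any particular formula: can a method with a few stored vectors be nearly insensitive to ill-conditioning?

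**Definition 1.1.** An *$m$-vector algorithm* has $m$ registers in $\mathbb R^n$. Initially one holds $x_0$ and the others hold zero. The permitted vector operations are:

- replacing a register by a linear combination of the registers;
- computing the inner product of two registers;
- writing into one register the gradient at the point held in another.

Scalars are stored separately and are subject to arithmetic operations, square roots and comparisons. All operations are exact, and individual coordinates of vectors are inaccessible.

For quadratics, the method of Hestenes and Stiefel [4] answers the question. It terminates in $n$ steps, and each large outlying eigenvalue costs at most one extra step.

For other functions, much less is known. The worst-case examples of Das Gupta et al. [5] show that classical nonlinear conjugate gradient steps need not improve on steepest descent. Accelerated gradient methods depend on the square root of the condition number [6]. Global bounds for accelerated Newton methods contain a power of the Lipschitz constant of the Hessian [7]. Kelner et al. [8] asked for a nonquadratic counterpart of the spectral behaviour of conjugate gradients. They obtained one for sums of functions acting on orthogonal subspaces, at a cost exponential in the number of summands.

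Cutting-plane methods depend logarithmically on the problem constants, but store a matrix [9]. Their recursive versions save memory at a cost exponential in the depth of recursion [10]. Woodworth and Srebro [11] asked how much memory is necessary, and lower bounds in bits are known for nonsmooth functions [12,13].

Here we answer the question affirmatively, in the model of Definition 1.1, for strongly convex functions with Lipschitz gradient and Hessian of the form

$$f(x)=\tfrac12x^TQx+b^Tx+\psi(Cx),\qquad C\in\mathbb R^{r\times n}, \tag{3}$$

where $Q$ is positive definite. Given bounds on the problem constants, four vectors suffice. The numbers of gradient evaluations and stored scalars are polynomial in $r$, the condition number of $Q$, and the logarithms of the other constants and of the inverse tolerance. They do not depend on $n$. To our knowledge, no such bound was known for any fixed number of vectors, even when $Q=I$ or $r=n$.

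If the first few gradients of a short recurrence span all relevant directions, one can recompute them and run a cutting-plane method on their coefficients. The difficulty is that a direction may stay hidden until the method has nearly minimized $f$ over the directions already found. Recomputing that direction then requires all its predecessors.

We avoid this by using the proximal point iteration [14]. Its forward step is implicit, but its backward step is explicit:

$$x_k=x_{k+1}+g(x_{k+1})/t_k. \tag{4}$$

Thus the current point and the scalars $t_j$ determine all earlier gradients. We choose $t_k$ so that the next proximal point lies slightly outside the known affine subspace. It is close enough to be found by Newton's method, and far enough to supply a new direction.

Several ingredients are known. Reversal of a computation goes back to Bennett [15] and is used to save memory in [16]. Recomputing a basis is the idea of the two-pass Lanczos method [17]. Newton steps based on gradient differences appear in [18], and a bisection over the proximal parameter appears in [7]. The new part is the rule for choosing $t_k$ and the bound on the number of steps it produces.

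The result concerns exact arithmetic. Its inner tolerance has polynomially many digits, so we claim no saving in bits and do not settle the question in [11]. The finite termination of linear conjugate gradients is also an exact-arithmetic property [19]. Our algorithm is not a line search method of the form (2), and its scalar storage is small compared with a vector only when $r^2\chi\log^4K\ll n$.

Section 2 describes the algorithm, and Section 3 proves its complexity bound. Section 4 shows that the model does not allow memory to be simulated efficiently in general. Section 5 concludes.

## 2. Algorithm: reversible proximal subspace method (RPS)

The inputs are $x_0$, a tolerance $0<\varepsilon\le1/2$, and bounds $K,r,\chi$. Here $K=2^\ell$ with an integer $\ell\ge4$, $r$ is an integer with $1\le r\le K$, and $2\le\chi\le K$. Set

$$q=\lceil12\ell\sqrt\chi\,\rceil,\qquad p=(r+1)(q+1),\qquad N=22p\ell,\qquad \tau=K^{-6N-30}. \tag{5}$$

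Since $\ell\le\sqrt K$, we have $p\le26K^2$ and $N\le572K^{5/2}\le K^5$. For $c\in\mathbb R^n$ and $t\ge0$, define

$$h_{c,t}(x)=\frac{f(x)+\frac t2\|x-c\|^2}{1+t},\qquad G_{c,t}(x)=g(x)+t(x-c)=(1+t)\nabla h_{c,t}(x).$$

The registers are $R_1,\dots,R_4$. During iteration $k$, register $R_1$ holds $x_k$, and the scalars $t_0,\dots,t_{k-1}$ are available. Three procedures are used.

**The backward sweep.** Following (4), generate

$$w_k=x_k,\qquad w_j=w_{j+1}+g(w_{j+1})/t_j\quad(j=k-1,\dots,0), \tag{6}$$

and let

$$E_k=\operatorname{span}\{g(w_0),\dots,g(w_k)\}.$$

The points $w_j$ depend on $k$, but are identical in all sweeps of one iteration. A sweep keeps $w_j$ in $R_2$ and $g(w_j)$ in $R_3$, and costs $k+1$ gradient evaluations. It can add any prescribed combination of the $g(w_j)$ to $R_4$, or compute their inner products with $R_4$.

Hence $2(k+1)$ sweeps give the Gram matrix of the $g(w_j)$. From it we compute the coefficients of an orthonormal basis of $E_k$. Let $U$ be the matrix whose columns form this basis. It is never stored, but a product with $U$ or $U^T$ takes one sweep.

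**The subspace solve.** Given $t\in[K^{-4},K^7]$, apply the central-cut ellipsoid method to

$$y\longmapsto h_{x_k,t}(x_k+Uy),$$

starting from the ball $\|y\|\le3K$. In dimension one this is bisection.

At a centre $y$, one sweep forms $z=x_k+Uy$ in $R_4$. After a gradient evaluation, $R_4$ is overwritten by $G_{x_k,t}(z)$. A second sweep gives $U^TG_{x_k,t}(z)$, which defines the cut. Stop when

$$\|U^TG_{x_k,t}(z)\|\le K^{-5}. \tag{7}$$

Denote the resulting point by $\hat z(t)$, and put $\hat\nu(t)=\|G_{x_k,t}(\hat z(t))\|$. One further sweep recovers $\hat z(t)$ when it is needed.

**The Newton step.** Let $h=h_{c,t}$, with $c$ in $R_1$ and a point $z$ in $R_2$ such that $\nabla h(z)\ne0$. Put $\theta=K^{-5p}$, $\omega=K^{-2p}$, and

$$\mathcal Dv=\frac{\|v\|}{\theta}\left[\nabla h\!\left(z+\theta\frac v{\|v\|}\right)-\nabla h(z)\right],\qquad \mathcal D0=0.$$

Starting from $v_0=\nabla h(z)/\|\nabla h(z)\|$, generate $v_{j+1}=\mathcal Dv_j$ and record $m_j=v_0^Tv_j$ for $0\le j\le2p$. Minimize

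$$J(a)=\sum_{i,j=0}^pa_ia_jm_{i+j}+2\omega\|a\|^2\quad\text{subject to }a_0=1. \tag{8}$$

Then compute

$$d_p=a_pv_0,\qquad d_j=\mathcal Dd_{j+1}+a_jv_0\quad(j=p-1,\dots,1),\qquad z^+=z+\|\nabla h(z)\|d_1. \tag{9}$$

Four registers suffice for this step. To replace $v$ by $\mathcal Dv$ in $R_3$, record $\|v\|$ and overwrite $R_3$ by the displaced point. Evaluate $g$ there into $R_4$, and overwrite $R_3$ by the corresponding value of $\nabla h$. Next recompute $\nabla h(z)$ in $R_4$ and form the difference in $R_3$. Now $R_4$ holds a known multiple of $v_0$, as required for $m_j$ and for (9). A Newton step costs $O(p)$ gradient evaluations.

**Algorithm 2.1 (RPS)**

*Step 1.* Compute the constants (5) and set $k:=0$.

*Step 2.* If $\|g_k\|\le\varepsilon$, return $x_k$. Otherwise compute the coefficients of an orthonormal basis of $E_k$.

*Step 3.* Perform the subspace solve for $t=K^{-4}$. If $\hat\nu(K^{-4})\le K^{-2}$, take Newton steps for $f=h_{x_k,0}$ from $\hat z(K^{-4})$ until the gradient norm is at most $\varepsilon$, and return that point.

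*Step 4.* Bisect $[K^{-4},K^7]$, performing the subspace solve at each midpoint $t$. If $\hat\nu(t)>K^{-2}$, replace the left endpoint by $t$. If $\hat\nu(t)<K^{-3}$, replace the right endpoint by $t$. Otherwise set $t_k:=t$ and end the bisection.

*Step 5.* Take Newton steps for $h_{x_k,t_k}$ from $\hat z(t_k)$ until reaching a point $x_{k+1}$ with

$$\|G_{x_k,t_k}(x_{k+1})\|\le\tau. \tag{10}$$

*Step 6.* Store $t_k$, overwrite $x_k$ by $x_{k+1}$, increase $k$ by one and go to Step 2.

## 3. Global convergence and complexity

The analysis rests on two assumptions, which are in force in Lemmas 3.1–3.5.

**Assumption 3.1.** The function $f$ is twice continuously differentiable, $\|g(x_0)\|\le K$, and for all $x,x'\in\mathbb R^n$,

$$I\preceq\nabla^2f(x)\preceq KI,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le K\|x-x'\|.$$

**Assumption 3.2.** The function $f$ has the form (3), where $\psi\in C^2(\mathbb R^r)$, $I\preceq Q\preceq KI$, and the condition number of $Q$ is at most $\chi$.

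**Remark 3.1.** If $f$ is $\mu$-strongly convex with Lipschitz gradient and Hessian, then $f/\mu$ satisfies Assumption 3.1 for a suitable $K$. Assumption 3.2 always holds with $r=n$, $Q=C=I$ and $\chi=2$, provided $K\ge n$. The algorithm has no access to $Q$, $b$, $C$ or $\psi$.

Each $h_{c,t}$ inherits the Hessian bounds of Assumption 3.1. It also satisfies Assumption 3.2, with $(Q+tI)/(1+t)$ in place of $Q$. We shall use the estimates

$$\varrho:=\frac{\sqrt\chi+1}{\sqrt\chi-1}\ge e^{2/\sqrt\chi},\qquad \varrho^{-q}\le e^{-24\ell}\le K^{-34}. \tag{11}$$

**Lemma 3.1.** *If $h=h_{c,t}$ and $0<\|\nabla h(z)\|\le1/(4K)$, then the Newton step is well defined and $\|\nabla h(z^+)\|\le\frac12\|\nabla h(z)\|$.*

*Proof.* Put $H=\nabla^2h(z)$ and $P_a(\lambda)=\sum_{j=0}^pa_j\lambda^j$. The Hessian bounds give

$$\|\mathcal Dv\|\le K\|v\|,\qquad \|\mathcal Dv-Hv\|\le K\theta\|v\|. \tag{12}$$

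By induction, $\|v_j-H^jv_0\|\le jK^j\theta$. The matrix $(m_{i+j})$ therefore differs from $(v_0^TH^{i+j}v_0)$ by at most $2p(p+1)K^{2p}\theta\le\omega$ in spectral norm. Consequently,

$$\|P_a(H)v_0\|^2+\omega\|a\|^2\le J(a)\le\|P_a(H)v_0\|^2+3\omega\|a\|^2. \tag{13}$$

In particular, (8) has a unique solution, given by a linear system.

Let $\lambda_*\ge1$ be the least eigenvalue of $(Q+tI)/(1+t)$. Since $H$ differs from this matrix by a symmetric matrix of rank at most $r$, at most $r$ eigenvalues $\lambda_i$ of $H$ lie outside $[\lambda_*,\chi\lambda_*]$. Let $T$ be the Chebyshev polynomial of degree $rq$ for this interval, normalized by $T(0)=1$. Then $|T|\le2\varrho^{-rq}$ on the interval. Set

$$P(\lambda)=T(\lambda)\prod_i(1-\lambda/\lambda_i).$$

Each linear factor has modulus at most $K$ on $[1,K]$, so $\|P(H)\|\le2K^{-33r}\le1/16$. Also, $P(0)=1$, $\deg P\le p$, and all roots of $P$ are at least one. The absolute values of its coefficients thus sum to at most $2^p$.

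By (13), the minimum in (8) is at most $1/256+3\cdot4^p\omega\le1/64$. Its minimizer satisfies

$$\|P_a(H)v_0\|\le1/8,\qquad \|a\|\le K^p/8.$$

From (9) we have $\|d_j\|\le\|a\|_1K^{p-j}$ and

$$v_0+Hd_1-P_a(H)v_0=\sum_{j=1}^{p-1}H^j(\mathcal Dd_{j+1}-Hd_{j+1}).$$

By (12), the right side has norm at most $pK^p\theta\|a\|_1\le1/8$. Hence $\|v_0+Hd_1\|\le1/4$ and $\|d_1\|\le\|Hd_1\|\le5/4$. With $\gamma=\|\nabla h(z)\|$, Taylor's formula yields

$$\|\nabla h(z^+)\|\le\frac\gamma4+\frac K2\left(\frac{5\gamma}4\right)^2\le\frac\gamma2.\qquad\square$$

For $t\ge0$, let $z(t)$ be the exact minimizer of $h_{x_k,t}$ on $x_k+E_k$, and put $\nu(t)=\|G_{x_k,t}(z(t))\|$.

**Lemma 3.2.** *Suppose that $k<N$ and $0<\|g_k\|\le2K$. A subspace solve uses $O(N^3\ell)$ gradient evaluations, and*

$$\|\hat z(t)-z(t)\|\le\frac{K^{-5}}{1+t},\qquad |\hat\nu(t)-\nu(t)|\le K^{-4}. \tag{14}$$

*Moreover, for $t,t'\ge0$,*

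$$\|z(t)-x_k\|\le\frac{2K}{1+t},\qquad \nu(t)\le\frac{2K^2}{1+t},\qquad |\nu(t)-\nu(t')|\le2K^2|t-t'|. \tag{15}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $E_k$. The first bound in (15) follows from strong convexity on $x_k+E_k$. Optimality of $z(t)$ gives

$$\nu(t)=\|(I-\Pi)g(z(t))\|.$$

Since $g_k\in E_k$, this is at most $\|g(z(t))-g_k\|$, which proves the second bound. Next,

$$\Pi G_{x_k,t}(z(t'))=(t-t')(z(t')-x_k).$$

Strong convexity gives $\|z(t)-z(t')\|\le2K|t-t'|$, and the third bound follows.

Write $h=h_{x_k,t}$ and $d=\dim E_k\le N$. If (7) fails at a centre $z$, then $\|\Pi\nabla h(z)\|>K^{-13}$, because $1+t\le K^8$. Therefore

$$h(z)-h(z(t))\ge\frac{\|\Pi\nabla h(z)\|^2}{2K}>\tfrac12K^{-27}.$$

On the ball of radius $K^{-14}$ about $z(t)$ in $x_k+E_k$, we have $h-h(z(t))\le\frac12K^{-27}$. This ball lies in the initial ellipsoid and, by convexity, survives every cut.

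A central-cut step multiplies the volume by at most $e^{-1/(2d+2)}$; see [9, Section 2.2]. Thus (7) holds after $O(d^2\log(3K^{15}))=O(N^2\ell)$ steps, each costing $O(N)$ gradients.

Finally, (7) and strong convexity give the first bound in (14). The second follows because $G_{x_k,t}$ is $(K+t)$-Lipschitz. $\square$

The next lemma shows that every completed iteration finds a new direction.

**Lemma 3.3.** *Suppose that $k<N$ and $\|g_k\|\le2K$. Then one of the following holds.*

(i) *Iteration $k$ returns a point with gradient norm at most $\varepsilon$, using $O(N^3\ell+p\log(1/\varepsilon))$ gradients.*

(ii) *Iteration $k$ reaches Step 6, using $O(N^3\ell^2)$ gradients, and*

$$\operatorname{dist}(s_k,E_k)\ge K^{-12}. \tag{16}$$

*Proof.* Step 2 costs $O(N^2)$ gradients, and (i) holds if it returns a point. If the test in Step 3 succeeds, (14) and (15) give

$$\|g(\hat z(K^{-4}))\|\le K^{-2}+K^{-4}\cdot3K\le\frac1{4K}.$$

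Then Lemma 3.1 proves (i).

Otherwise $\hat\nu(K^{-4})>K^{-2}$, whereas $\hat\nu(K^7)\le2K^{-5}+K^{-4}<K^{-3}$. Bisection preserves these two inequalities at its endpoints $t'<t''$. By (14) and (15),

$$2K^2(t''-t')\ge K^{-2}-K^{-3}-2K^{-4}\ge\tfrac12K^{-2}.$$

The interval cannot become shorter than $K^{-5}$, so Step 4 ends after at most $12\ell+1$ midpoints.

At its end, $K^{-3}\le\hat\nu(t_k)\le K^{-2}$. Lemma 3.1 applies to $h=h_{x_k,t_k}$, and Step 5 takes at most $\log_2(1/\tau)=O(N\ell)$ Newton steps. Since $p\le N$, the cost in (ii) follows.

Let $\bar x$ minimize $h$ on $\mathbb R^n$, and let $z'$ be its orthogonal projection onto $x_k+E_k$. Then

$$\tfrac12\|z(t_k)-\bar x\|^2\le h(z(t_k))-h(\bar x)\le h(z')-h(\bar x)\le\tfrac K2\|z'-\bar x\|^2.$$

On the other hand,

$$\tfrac12K^{-3}\le\nu(t_k)\le(K+t_k)\|z(t_k)-\bar x\|\le2K^7\|z(t_k)-\bar x\|.$$

It follows that $\|z'-\bar x\|\ge\frac14K^{-21/2}\ge K^{-11}$. By (10), $\|x_{k+1}-\bar x\|\le\tau$, and (16) follows. $\square$

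Although the proximal steps are inexact, the backward sweep recovers the history accurately.

**Lemma 3.4.** *If $x_0,\dots,x_k$ have been generated and $k\le N$, then $\|g_k\|\le2K$ and*

$$\operatorname{dist}(s_j,E_k)\le2K^{-26}\qquad(0\le j<k). \tag{17}$$

*Proof.* Put $x_j'=x_{j+1}+g_{j+1}/t_j$. From (10) and $t_j\ge K^{-4}$ we get $\|x_j'-x_j\|\le K^4\tau$. Monotonicity of $g$ gives $(g(x_j')-g_{j+1})^Tg_{j+1}\ge0$, so

$$\|g_{j+1}\|\le\|g(x_j')\|\le\|g_j\|+K^5\tau.$$

Hence $\|g_k\|\le K+NK^5\tau\le2K$.

The map $x\mapsto x+g(x)/t_j$ is $(1+K^5)$-Lipschitz. Therefore the points (6) satisfy

$$\|w_j-x_j\|\le(1+K^5)\|w_{j+1}-x_{j+1}\|+K^4\tau.$$

Since $w_k=x_k$, we obtain $\|w_j-x_j\|\le K^{6N+4}\tau=K^{-26}$. Now (17) follows from $w_{j+1}-w_j\in E_k$. $\square$

The gradients of $f$ may span $\mathbb R^n$. Nevertheless, the proximal steps stay near a subspace of small dimension.

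**Lemma 3.5.** *There is a subspace $\mathcal K$ of dimension at most $p$ such that every generated step $s_j$ with $j<N$ satisfies $\operatorname{dist}(s_j,\mathcal K)\le2K^{-20}$.*

*Proof.* Define

$$S=\operatorname{span}\{Qx_0+b\}+\operatorname{range}C^T,\qquad \mathcal K=S+QS+\dots+Q^qS.$$

Then $\dim\mathcal K\le p$. Put $u_j=x_j-x_0$ and $\xi_j=g_j-Qu_j$. By (3), $\xi_j\in S$. Lemma 3.4 and strong convexity give $\|u_j\|\le3K$, and hence $\|\xi_j\|\le2K+3K^2\le K^3$.

With $e_j=G_{x_j,t_j}(x_{j+1})$, we have

$$(Q+t_jI)u_{j+1}=t_ju_j+e_j-\xi_{j+1}.$$

Solving this recurrence gives

$$u_{j+1}=\sum_{i=0}^j\varphi_{ij}(Q)(e_i-\xi_{i+1}),\qquad \varphi_{ij}(\lambda)=\frac1{\lambda+t_i}\prod_{l=i+1}^j\frac{t_l}{\lambda+t_l}.$$

Each $\varphi_{ij}$ is analytic and bounded by $K^4$ in the right half-plane, however many factors it has.

We use Bernstein's theorem [20, Theorem 8.2]. If a function is analytic and bounded by $B$ inside the Bernstein ellipse of parameter $\varrho$ for an interval, then some polynomial of degree at most $q$ approximates it on the interval within $2B\varrho^{-q}/(\varrho-1)$.

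For the interval $[\lambda_{\min}(Q),\chi\lambda_{\min}(Q)]$ and $\varrho$ as in (11), the leftmost point of this ellipse is zero. Thus $\varphi_{ij}$ is approximated within $K^4\sqrt\chi\,K^{-34}\le K^{-29}$. A polynomial in $Q$ of degree at most $q$ maps $S$ into $\mathcal K$. Consequently,

$$\operatorname{dist}(u_{j+1},\mathcal K)\le N(K^4\tau+K^{-26})\le K^{-20}.$$

The assertion follows from $s_j=u_{j+1}-u_j$. $\square$

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold, with inputs as in Section 2. In exact arithmetic, Algorithm 2.1 is a deterministic 4-vector algorithm that returns a point $x$ with $\|g(x)\|\le\varepsilon$ after*

$$O\!\left(r^4\chi^2\log^{10}K+r\sqrt\chi\,\log K\,\log\frac1\varepsilon\right) \tag{18}$$

*gradient evaluations. It stores $O(r^2\chi\log^4K)$ scalars. The numbers of vector and scalar operations are polynomial in $r$, $\chi$, $\log K$ and $\log(1/\varepsilon)$. All implied constants are absolute.*

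*Proof.* By Lemmas 3.3 and 3.4 and induction, every iteration $k<N$ that is started either returns a solution or reaches Step 6. Suppose that all $N$ of them reach Step 6.

Strong convexity gives $\|s_j\|\le\|g_{j+1}-g_j\|\le4K$. Project the $2^N$ subset sums of $s_0,\dots,s_{N-1}$ orthogonally onto $\mathcal K$. The projections lie in a ball of radius $4KN\le K^7$. By comparison of volumes, this ball contains at most

$$(1+2K^{20})^p<K^{22p}=2^N$$

points whose mutual distances exceed $K^{-13}$. Two different subsets therefore have projections within $K^{-13}$ of each other.

Subtracting their sums and applying Lemma 3.5, we find $\sigma_j\in\{-1,0,1\}$, not all zero, such that

$$\Big\|\sum_{j<N}\sigma_js_j\Big\|\le K^{-13}+2NK^{-20}.$$

Let $k$ be the largest index with $\sigma_k\ne0$. By (17) and $N\le K^5$,

$$\operatorname{dist}(s_k,E_k)\le K^{-13}+2NK^{-20}+2NK^{-26}<K^{-12}.$$

This contradicts (16). Hence the algorithm returns during some iteration $k<N$.

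By Lemma 3.3 it uses $O(N^4\ell^2+p\log(1/\varepsilon))$ gradients. Since $p=O(r\sqrt\chi\,\ell)$ and $N=O(r\sqrt\chi\,\ell^2)$, this is (18). The use of four registers was verified in Section 2. The scalar data consist of the $t_j$ and a fixed number of matrices and coefficient vectors of order $O(N)$. Orthogonalization, ellipsoid updates and the linear system for (8) each take polynomially many operations. $\square$

With one more vector, strong convexity can be dropped.

**Corollary 3.1.** *Let $f(x)=\psi(Cx)$ be convex, with $C\in\mathbb R^{r\times n}$, $\psi\in C^2(\mathbb R^r)$, an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. Suppose that a minimizer lies within distance $R$ of $x_0$. Given $r,L,M,R$, a 5-vector algorithm finds $x$ with $f(x)-\min f\le\varepsilon$ using*

$$O\!\left(r^4\log^{10}\Big(16+r+\frac{LR^2+MR^3}{\varepsilon}\Big)\right)$$

*gradient evaluations.*

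*Proof.* Rescale so that $R=1$, and keep $x_0$ in the fifth register. Apply Theorem 3.1 to $h=f/\varepsilon+\frac12\|x-x_0\|^2$, with $Q=I$, $\chi=2$ and tolerance $1/2$. The returned point satisfies $h(x)\le\min h+1/8$. Thus $f(x)/\varepsilon\le\min f/\varepsilon+1/2+1/8$. $\square$

The well-conditioned term can also be nonquadratic, if its gradient is available separately.

**Corollary 3.2.** *Let $f=\phi+\Psi$, where $\Psi(x)=\psi(Cx)$ is convex with $K$-Lipschitz Hessian, $\psi\in C^2(\mathbb R^r)$, and $I\preceq\nabla^2\phi\preceq\chi I$. Suppose that $\nabla^2f\preceq KI$ and $\|g(x_0)\|\le K$, with inputs as in Section 2. If $\nabla\phi$ and $\nabla\Psi$ can be evaluated separately, then a 5-vector algorithm finds a point within $\varepsilon$ of the minimizer using $O(r^4\chi\log^{11}(K/\varepsilon))$ evaluations.*

*Proof.* At the current point $x$, keep $a=x-\nabla\phi(x)/\chi$ in the fifth register, and put $h(y)=\Psi(y)/\chi+\frac12\|y-a\|^2$. The proximal gradient map $x\mapsto\arg\min h$ is a contraction with factor $1-1/\chi$, and it fixes the minimizer $x^*$.

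Solve each subproblem to gradient norm $\varepsilon/(2\chi)$. After $i$ steps, the distance to $x^*$ is at most $(1-1/\chi)^iK+\varepsilon/2$. In particular, $\|\nabla h(x)\|=\|g(x)\|/\chi\le K^2$ at each start. Theorem 3.1 applies to every subproblem with $K^2$ in place of $K$ and with $Q=I$, and $\lceil\chi\ln(2K/\varepsilon)\rceil$ subproblems suffice. $\square$

## 4. A lower bound for general simulation

One might suspect that exact real numbers let a few registers imitate many, whatever the problem. The following example rules this out. Its recursive argument is in the spirit of Blanchard's memory lower bound for feasibility problems [21].

Choose $a_1,\dots,a_r\in\mathbb R^r$ whose Gram matrix is the Hilbert matrix $\Gamma=(1/(i+j-1))$. Every square submatrix of $\Gamma$ is a Cauchy matrix and is nonsingular. Put $x^*=\sum_ia_i$, and consider the equations

$$a_i^T(x-x^*)=0\qquad(i=1,\dots,r). \tag{19}$$

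Replace the gradient oracle by one that returns the index $j$ of the first violated equation, its residual, and the vector $a_j$. With $r+1$ registers, $r$ calls suffice: after each call, solve the returned equations in the span of the returned vectors.

**Proposition 4.1.** *Let $M=m+2\le r$. An $m$-vector algorithm that starts at $x_0=0$ and solves (19) exactly with this oracle makes at least $2^{\lfloor(r-M)/(2M)\rfloor}$ calls. This holds even with unlimited scalar storage and computation, and with advance knowledge of $\Gamma$.*

*Proof.* Say that a block of consecutive calls has *height $k$* if it returns at least $M$ distinct indices greater than $k$. We claim that such a block returns more than $k$ distinct indices in all.

Let $\mathcal I$ be its set of returned indices, and suppose that $|\mathcal I|\le k$. Each query point is a combination of the $m$ registers at the start of the block and the vectors $a_i$, $i\in\mathcal I$. Its residual vector $(a_i^T(x-x^*))_{i\le r}$ therefore lies in a fixed space $W+Y$. Here $\dim W\le m+1$, and $Y$ is spanned by the columns of $\Gamma$ indexed by $\mathcal I$.

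Projection onto the first $k$ coordinates is injective on $Y$. Its kernel in $W+Y$ thus has dimension at most $m+1$. But this kernel contains $M=m+2$ residual vectors whose first nonzero entries are in different positions. They are linearly independent, a contradiction.

Now let $k\ge2M$. By the claim, a block of height $k$ returns at least $2M$ distinct indices greater than $k-2M$. Split it immediately after $M$ of these have appeared. Both parts have height $k-2M$. By induction, a block of height $k$ has at least $2^{\lfloor k/(2M)\rfloor}$ calls.

Finally, $x^*$ cannot be formed until every $a_i$ has been returned. The complete run therefore has height $r-M$. $\square$

## 5. Conclusion

In exact arithmetic, the four vectors of a three-term conjugate gradient method, together with polynomially many scalars, are enough for polylogarithmic dependence on the condition number of $f$. This holds for strongly convex functions of the form (3) with Lipschitz gradient and Hessian, at a cost polynomial in $r$ and $\chi$. Proximal steps preserve the history of the computation, and a suitable choice of their parameters adds a new direction at every iteration.

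The algorithm is not proposed for floating-point use, and we report no numerical experiments. We do not know whether Lipschitz continuity of the Hessian can be dropped, whether Corollary 3.2 holds with a single gradient oracle, or whether a recurrence of the form (2) can attain a bound like (18).
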